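# The maximal complexity of region graph free energy landscapes: Doubly exponentially many stable macrostates on the square lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region graph belief propagation describes a spin system by an approximate free energy landscape. Its fixed points are the macrostates of the replica-symmetry-breaking theory of Zhou and Wang. We determine, to leading exponential order in $n$, how large the entropy of these macrostates can be for square-lattice Ising models with fields and $n\times n$ regions. The isolated fixed points have entropy at most $32\cdot 2^n/n^2$ per spin. For large $n$ and large lattices we construct instances, with couplings and fields bounded by one, whose *stable* fixed points have entropy $2^{n-O(n^{2/3})}$ per spin at every inverse temperature $\beta\ge Cn$. These fixed points store Reed–Muller codewords of length $2^{n-o(n)}$ in messages on $n$ spins. On these instances every solution of the region graph survey-propagation equation misses the grand free energy by $2^{n-O(n^{2/3})}/y$ per spin, for reweighting parameters $y$ up to $2^{n-O(n^{2/3})}$. For Gaussian couplings and Gaussian fields, the annealed entropy of stable fixed points is $2^{n-O(n^{2/3})}$ per spin at every fixed temperature, again for large $n$ and large lattices.

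## 1 Introduction

The mean-field theory of spin glasses divides the configurations of a system into macrostates. These are identified with solutions of self-consistent equations, and their entropy per spin is called the complexity [1–3]. If macrostates are disjoint sets of Ising configurations, the complexity cannot exceed $\ln 2$.

On a lattice, short loops make the Bethe–Peierls equations inaccurate. The cluster variation and region graph methods [4, 5] therefore treat groups of spins exactly. Zhou and Wang [6], following [7], combined the two ideas. They derived a region graph belief-propagation (rgBP) equation and defined a grand partition function as a sum over its fixed points. They then expanded this sum around the solutions of a survey-propagation equation. For the square lattice they used $n\times n$ regions, and for the ferromagnet they found that larger $n$ gives better results. A related second-level theory was studied in [8], and block messages are also used to contract tensor networks [9].

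It is natural to hope that larger regions also improve the theory at the level of macrostates. However, each message has $2^n-1$ parameters, and nothing in the derivation ties a fixed point to a set of configurations. We ask how many of these parameters can be used to distinguish stable fixed points.

Much of the work on counting fixed points concerns binary messages. Knoll and co-authors [10] enumerated them on small graphs by homotopy continuation. Watanabe determined the generic number of complex fixed points [11] and constructed surfaces of unstable positive ones [12]. The closest results we know for large alphabets concern Potts models with $D$ colors:

- The ferromagnet on a regular tree has up to $2^D-1$ homogeneous fixed points [13], but those that favor several colors are unstable.
- The antiferromagnet can have $\binom{D}{D/2}$ stable fixed points [14], but this requires degree larger than $D$, so their entropy per edge stays bounded.

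We know of no earlier bounded-degree construction in which the entropy of stable fixed points per edge grows as a power of $D$.

In the present work we reach $D^{1-o(1)}$, with $D=2^n$, using the region graph of [6] and nearest-neighbor Ising interactions. The exponent is optimal (Theorem 1). The instances are specially designed, contain fields, and are taken at temperature $O(1/n)$. Their stable macrostates far outnumber their configurations, and the correction to survey propagation is exponentially larger in $n$ than the leading term (Theorem 2). The same exponent holds for the annealed complexity of the Gaussian Edwards–Anderson model in a Gaussian field, at any fixed temperature (Theorem 3). All the lower bounds are for large $n$ and large lattices.

The construction makes rgBP correct the value table of a polynomial. It borrows several tools:

- Correction along random lines is a standard property of Reed–Muller codes [15]. Small-bias sets of directions come from [16, 17].
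- Raz [18] stored an exponentially long polynomial table in a short quantum state.
- We join three bundles of wires without crossings by the Behrend–Ruzsa–Szemerédi construction [19, 20]. Its use for testing equality is known from communication complexity [21].
- Encoding logic in planar Ising ground states is classical [22, 23].

The next section defines the landscape and proves the upper bound. Section 3 gives the construction. Section 4 treats the grand partition function and Section 5 treats Gaussian disorder. We conclude in Section 6. Three appendices contain the longer derivations.

## 2 The Model and Its Free Energy Landscape

Consider $N=L^2$ spins $\sigma_i=\pm1$ on a periodic square lattice, at inverse temperature $\beta>0$, with energy

$$H(\underline\sigma)=-\sum_{(i,j)}J_{ij}\sigma_i\sigma_j-\sum_i h_i\sigma_i .$$

An instance is *bounded* if all $|J_{ij}|,|h_i|\le1$. Throughout, $n\ge2$ and $L/n\ge3$ are integers, and $D=2^n$. Constants implied by $O(\cdot)$ are absolute.

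### 2.1 The region graph representation

The region graph $R_n$ of [6] has three kinds of regions:

- The *squares* are disjoint $n\times n$ blocks that tile the lattice.
- Each side of a square is a *rod* of $n$ spins.
- Two facing rods of adjacent squares form a *stripe*.

A rod is joined to its square and to its stripe. Each region contains all the fields and couplings among its spins. Its factor $\Psi_\gamma$ is its Boltzmann weight for a square or a stripe, and the reciprocal of that weight for a rod.

Each edge of $R_n$ carries two messages. They are positive probability distributions on the $D$ configurations of the rod at that edge. The rgBP equation is

$$p_{\mu\to\nu}(\underline\sigma_{\mu\cap\nu})\ \propto \sum_{\underline\sigma_{\mu\setminus\nu}}\Psi_\mu(\underline\sigma_\mu)\prod_{\gamma\in\partial\mu\setminus\nu}p_{\gamma\to\mu}(\underline\sigma_{\gamma\cap\mu}). \tag{1}$$

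Its solutions are the stationary points [6] of

$$F_0=\sum_\gamma f_\gamma-\sum_{(\mu,\nu)}f_{(\mu,\nu)}, \tag{2}$$

where

$$f_\gamma=-\frac1\beta\ln\sum_{\underline\sigma_\gamma}\Psi_\gamma\prod_{\alpha\in\partial\gamma}p_{\alpha\to\gamma},\qquad f_{(\mu,\nu)}=-\frac1\beta\ln\sum_{\underline\sigma_{\mu\cap\nu}}p_{\mu\to\nu}\,p_{\nu\to\mu}.$$

We need two elementary facts. First, let squares $\alpha,\alpha'$ be linked through a rod $\nu$, a stripe $\mu$ and a rod $\nu'$. Then $K=\Psi_\nu\Psi_\mu\Psi_{\nu'}$ is the Boltzmann weight of the $n$ bonds between the squares. Three applications of (1) give

$$p_{\nu'\to\alpha'}(\tau')\propto\sum_\tau K(\tau',\tau)\,p_{\alpha\to\nu}(\tau). \tag{3}$$

Call the stripe *dead* if these $n$ couplings vanish. Its outgoing messages then do not depend on its incoming ones, and (3) is uniform.

Second, write $\operatorname{osc}$ for the maximum of a function minus its minimum. In a bounded instance, changing the spins of a rod changes the energy of its stripe or square by at most $6n$. It changes the energy of the rod itself by at most $4n$. A rod is disjoint from the other rod of its stripe and meets two other rods of its square. Applying (1) in the order shown, we obtain at any fixed point

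$$\operatorname{osc}\ln p\le\begin{cases}6\beta n&\text{stripe to rod},\\ 10\beta n&\text{rod to square},\\ 26\beta n&\text{square to rod},\\ 30\beta n&\text{rod to stripe}.\end{cases} \tag{4}$$

### 2.2 The number of macrostates

Let $B$ update all messages in parallel by (1). A fixed point is *stable* if the Jacobian of $B$ there has spectral radius less than one. It is then isolated, and it remains stable under damping. Let $\mathcal N_{\rm st}\le\mathcal N_{\rm iso}$ count the stable and the isolated fixed points.

**Theorem 1.**

*(a) For every instance and every $\beta$,*
$$\frac1N\ln\mathcal N_{\rm iso}\le \frac{32\cdot2^n}{n^2}.$$

*(b) There is an absolute constant $C$ with the following property. For $n\ge C$ and $L\ge2^{Cn^{2/3}}$, there is a bounded instance such that, for every $\beta\ge Cn$,*
$$\frac1N\ln\mathcal N_{\rm st}\ge 2^{\,n-Cn^{2/3}}.$$

*Proof of (a).* There are sixteen messages per square, and hence $V=16DN/n^2$ unknowns. Clearing the normalization in (1) gives polynomial equations of degree at most four. Their positive solutions are exactly the fixed points. An isolated fixed point is therefore a connected component of their real zero set.

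By Milnor's theorem [24], a subset of $\mathbb R^V$ defined by equations of degree at most $d$ has at most $d(2d-1)^{V-1}$ components. Thus $\mathcal N_{\rm iso}\le7^V$, and $16\ln7<32$. ∎

## 3 Storing a Polynomial in a Message

We now prove part (b). In this section and in the appendices, $n$ is sufficiently large.

### 3.1 Parameters and a three-word encoding

Put
$$\ell=\lceil n^{2/3}\rceil,\qquad q=2^\ell,\qquad w=\lfloor (n-1)/2\rfloor,$$
and let $\mathbb F$ be the field with $q$ elements.

Behrend's theorem [19] gives an absolute constant $c_B$ with the following property. For $M\ge2$ there is a set $\mathcal S\subseteq\{0,\dots,M-1\}$ of size at least $M2^{-c_B\sqrt{\log_2M}}$ with no nonconstant three-term arithmetic progression.

Take $M=2^{\ell_0}$ with $\ell_0=\lceil \ell/2+c_B\sqrt\ell\rceil$, so that $M|\mathcal S|\ge q$. Assign to each field element a different pair $(I,\Delta)\in\{0,\dots,M-1\}\times\mathcal S$. Encode that element by the three integers
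$$I,\qquad I+\Delta,\qquad I+2\Delta,$$
each written with $\ell'=\ell_0+2$ bits.

Let $m$ be the largest integer with $2(m+5)\ell'+10\ell\le2w$, and put $k=\lfloor q/(4m)\rfloor$. Since $\ell\le2\ell'=\ell+O(\sqrt\ell)$,

$$m\le n^{1/3},\qquad m\ell=n-O(n^{2/3}). \tag{5}$$

A *record* is an element $r\in\mathbb F^{m+5}$. Encode its entries and collect the first, second and third integers into three words $\mathsf a(r),\mathsf b(r),\mathsf c(r)$. Pad each word with zeros to $w$ bits. Any two of the words determine $r$.

**Lemma 1.** *If $\mathsf a(r)=\mathsf a(r')$, $\mathsf b(r)=\mathsf b(r'')$ and $\mathsf c(r')=\mathsf c(r'')$, then $r=r'=r''$.*

*Proof.* Fix an entry and call the three common integers $a,b,c$. Then $b-a=\Delta$, $c-a=2\Delta'$ and $c-b=\Delta''$. Hence $\Delta+\Delta''=2\Delta'$, which forces $\Delta=\Delta'=\Delta''$. It follows that $I=I'=I''$. ∎

### 3.2 An ideal message-passing map

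Identify $\mathbb F^m\times\mathbb F$ with a subset of $\Omega=\{0,1\}^n$ by padding with zeros. Choose distinct $t_1,\dots,t_k\in\mathbb F$. Let $\mathcal C\subset\mathbb F^k$ consist of the evaluations at these points of the univariate polynomials of degree at most $k-3$. Any $k-2$ coordinates determine a word of $\mathcal C$. With $\omega_j=\prod_{i\ne j}(t_j-t_i)^{-1}$, Lagrange interpolation gives

$$z\in\mathcal C\iff\sum_j\omega_jz_j=\sum_j\omega_jt_jz_j=0. \tag{6}$$

For $\lambda,\kappa\in\mathbb F$ write $v=\lambda(1,\kappa,\dots,\kappa^{m-1})$. For $u=(u_1,\dots,u_k)\in(\mathbb C^\Omega)^k$ define

$$P^0_j(u)(\tau)=\sum_{x\in\mathbb F^m}\ \sum_{\lambda,\kappa\in\mathbb F}\ \sum_{z\in\mathcal C}\mathbf 1[\tau=(x+t_jv,z_j)]\prod_{i\ne j}u_i(x+t_iv,z_i). \tag{7}$$

This is the belief-propagation update of a constraint on $k$ pairs (point, value). The points must lie on a line, and the values must fit a polynomial along that line.

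Let $\varphi:\mathbb F^m\to\mathbb F$ be a polynomial of total degree at most $k-3$. Let $\chi\in\mathbb R^\Omega$ be the indicator of its graph, and put $\boldsymbol\chi=(\chi,\dots,\chi)$. Write $\langle\cdot\rangle$ for the average of a vector over this graph, and set $\Phi_j^0=P_j^0/\langle P_j^0\rangle$. Below, $\partial_i$ is the derivative with respect to $u_i$, measured in the Euclidean operator norm.

**Lemma 2.** *We have $P_j^0(\boldsymbol\chi)=q^2\chi$ and $\sum_i\|\partial_i\Phi_j^0(\boldsymbol\chi)\|\le1/4$.*

*Proof.* The word $(\varphi(x+t_iv))_i$ belongs to $\mathcal C$. At $\boldsymbol\chi$, a nonzero term of (7) has $z$ agreeing with this word in $k-1$ places, and hence in all places. For each $(\lambda,\kappa)$ the point $x+t_jv$ runs once through $\mathbb F^m$. This proves the first claim.

After differentiation in $u_i$, with $i\neq j$, there remain $k-2$ factors $\chi$. They still determine $z$. Thus $\partial_iP_j^0$ annihilates perturbations off the graph and takes values supported on it. Identifying the graph with $\mathbb F^m$, we get
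$$q^{-2}\,\partial_iP_j^0[\delta](\xi)=q^{-2}\sum_{\lambda,\kappa}\delta\bigl(\xi+(t_i-t_j)v\bigr).$$

The characters $(-1)^{\operatorname{Tr}(a\cdot\xi)}$, $a\in\mathbb F^m$, form an orthogonal eigenbasis. Averaging first over $\lambda$ shows that the eigenvalue is the fraction of $\kappa$ with $a_1+a_2\kappa+\dots+a_m\kappa^{m-1}=0$. For $a\ne0$ this is at most $(m-1)/q$. The normalization removes the character $a=0$. Finally, $k(m-1)/q\le1/4$. ∎

Distinct polynomials of degree less than $q$ have distinct graphs. The number of choices of $\varphi$ is therefore $q^{\mathcal D}$, where by (5)

$$\mathcal D=\binom{m+k-3}{m}\ge\Bigl(\frac{q}{8m^2}\Bigr)^m=2^{\,n-O(n^{2/3})}. \tag{8}$$

It remains to realize (7) with only $2^{O(\ell)}$ spins, on a set of squares whose links form a tree.

### 3.3 Drawing programs on the square lattice

We use bits $(1+\sigma_i)/2$ in place of spins. A *drawing* is a set of sites divided into ordered *elements* of at most nine sites each. Each element has a nonnegative integer *penalty*, which depends on its own bits and on those of earlier elements. A *source* is a single site with no penalty. For any other element, given the earlier bits, at most one value of its own bits has zero penalty.

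Our penalties are quadratic polynomials with bounded coefficients, and their quadratic terms lie on lattice bonds. The total penalty is thus $E=\Lambda H+\text{const}$, where $H$ is a bounded instance and $\Lambda\ge1$ is an absolute constant. We assume from now on that

$$\tilde\beta:=\beta/\Lambda\ge15n. \tag{9}$$

A *program* acts on $2w$ one-bit registers. An instruction does one of the following to a register: sets it to zero, negates it, replaces it by its XOR or AND with another register, replaces it by a guessed bit, or tests that it is zero. A run is *accepted* if it passes every test.

**Lemma 3.**

*(a) A program with $S\ge1$ instructions can be drawn in a strip of height $n$ and length $O(n^3S)$, or any greater length. The input and output can occupy any prescribed $2w$ rows. The sources are the guesses. For each input, the zero-penalty configurations correspond bijectively to the accepted runs, and unused sites are zero in them.*

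*(b) Any partial function with at most $3\ell$ input bits and at most $3\ell$ output bits can be evaluated by $O(\ell2^{3\ell})$ instructions, with inputs outside its domain rejected. This needs $3\ell+1$ spare registers and no guesses.*

The proof is in Appendix A.

### 3.4 Cells, combs and ladders

A *junction* is one square region containing $3w$ disjoint paths. Number its rows from the top and its columns from the left. For $1\le i\le w$:

- The $i$th $\mathsf a$-path is row $i$.
- The $i$th $\mathsf b$-path follows row $w+1+i$ from the left side to column $w+1-i$, and then descends to the bottom side.
- The $i$th $\mathsf c$-path is the left–right mirror image of the $i$th $\mathsf b$-path.

Along a path, each site copies the previous one through the penalty $(b-b')^2$. The $\mathsf a$- and $\mathsf b$-paths take their inputs from the left, and each $\mathsf c$-path begins with a source. Every other site has its own bit as its penalty.

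A *state* is a tuple $(x,\lambda,\kappa,S_0,S_1)\in\mathbb F^m\times\mathbb F^4$, padded with zeros to $2w$ bits. *Cell* $j$, for $1\le j\le k$, consists of a junction and three strips attached to it.

1. The *left arm* tests that its input is a state and guesses $z\in\mathbb F$. It forms the record
$$r=(x+t_jv,\ z,\ \lambda,\ \kappa,\ S_0+\omega_jz,\ S_1+\omega_jt_jz)$$
and feeds $(\mathsf a(r),\mathsf b(r))$ to the junction. For $j=1$ it also tests that $S_0=S_1=0$ in its input.
2. The *right arm* tests that its input is $(\mathsf a(r'),\mathsf c(r'))$ for some record $r'$. It deletes the value entry of $r'$, subtracts $t_jv$ from the point, and outputs the resulting state. For $j=k$ it also tests that the last two entries vanish.
3. The *tooth* runs downward. It tests that its input is $(\mathsf b(r''),\mathsf c(r''))$ for some record $r''$. Its last row holds the point and the value of $r''$, as a word $\tau\in\Omega$.

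Each program consists of $O(m)$ evaluations as in Lemma 3(b), together with $O(n)$ further instructions for tests, guesses and permutations of registers. Indeed, encoding and decoding act on one entry at a time, and each arithmetic update involves at most three field elements. Each entry fits in $2\ell'$ registers, which leaves $10\ell$ spare. We may therefore give all strips a common length that is a multiple of $n$ and at most $2^{4\ell}$.

By Lemma 1, zero penalty forces $r=r'=r''$, and this determines the sources on the $\mathsf c$-paths. Subject to the two end tests, each input state and each $z$ thus give exactly one zero-penalty configuration. In it,

$$\tau=(x+t_jv,z),\qquad \text{output}=(x,\lambda,\kappa,\ S_0+\omega_jz,\ S_1+\omega_jt_jz). \tag{10}$$

A *comb* consists of cells $1,\dots,k$ in a row, each taking its input from the previous one. The input sites of the first cell are sources.

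A *ladder* consists of a comb and its mirror image below it. Facing teeth are joined by a *rung* of $n$ bonds, each with penalty $(b-b')^2$. The kernel of a rung in (3) is proportional to
$$K(\tau',\tau)=e^{-\tilde\beta|\tau-\tau'|},$$
where $|\tau-\tau'|$ is the Hamming distance.

A ladder fits in a box whose side $L_0\le2^{6\ell}$ is a multiple of $n$. For $L\ge L_0$, our instance consists of $\lfloor L/L_0\rfloor^2$ disjoint ladders, aligned with the squares of $R_n$. All other couplings and fields are zero.

### 3.5 Fixed points of a ladder

Call the rod-to-square message entering a comb from a rung a *port* message. The squares of a comb, linked by the stripes that are not dead, form a tree. Equation (1) therefore determines all other messages from the ports, and it sums over the spins of the comb exactly.

Let $A_j(s,s',\tau)$ be the sum of $e^{-\tilde\beta E}$ over the configurations of cell $j$ with input word $s$, output word $s'$ and tooth word $\tau$. Define matrices
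$$M_j(u_j)(s,s')=\sum_\tau A_j(s,s',\tau)\,u_j(\tau).$$
If the ports of one comb are $u_1,\dots,u_k$, then by (3) the $j$th port of the other comb is proportional to

$$P_j(u)(\tau')=\sum_\tau K(\tau',\tau)\ \mathbf 1^{\mathsf T}M_1(u_1)\cdots M_j(\mathbf 1_\tau)\cdots M_k(u_k)\,\mathbf 1 . \tag{11}$$

Here $\mathbf 1_\tau$ is the indicator of $\tau$ and $\mathbf 1$ is the all-ones vector. If only zero-penalty configurations are kept, (6) and (10) turn (11) into the ideal map (7).

**Lemma 4.** *Assume (9), fix $\varphi$, and put $\Phi_j=P_j/\langle P_j\rangle$. There is a positive $u^\varphi$ such that, for every $j$,*
$$\Phi_j(u^\varphi)=u_j^\varphi,\qquad \|u_j^\varphi-\chi\|_2\le D^{-12},\qquad\sum_i\|\partial_i\Phi_j(u^\varphi)\|\le\tfrac12 .$$

The proof is in Appendix B. Choose a polynomial $\varphi$ independently for each ladder, and assign $u^\varphi$ to the ports of both its combs. This gives a fixed point of (1) on the whole lattice.

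We compare fixed points in the coordinates $\theta_e=\ln p_e$, taken modulo constants, where $e$ runs over the messages. The norm is $\|\theta\|=\max_e\operatorname{osc}\theta_e$.

Different choices of polynomials give fixed points at distance greater than one. Indeed, suppose $\varphi(\xi)\ne\varphi'(\xi)$. The ratio of the port entries at $(\xi,\varphi(\xi))$ and $(\xi,\varphi'(\xi))$ exceeds $2$ for $u^\varphi$ and is below $1/2$ for $u^{\varphi'}$.

**Lemma 5.** *There is a positive integer $R\le\beta\,2^{O(\ell)}$ such that, at each of these fixed points, the Jacobian $\mathcal J$ of $B$ satisfies $\|\mathcal J^R\|\le1/4$.*

The proof is in Appendix C. In particular, all these fixed points are stable. By (8),
$$\ln\mathcal N_{\rm st}\ \ge\ \frac{N}{4L_0^2}\,\mathcal D\ln q\ \ge\ 2^{\,n-O(n^{2/3})}N .$$
This proves Theorem 1(b). ∎

## 4 Consequences for the Grand Partition Function

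Take as macrostates either all the isolated fixed points or only the stable ones. The results below hold for both choices. Let $\mathcal N$ be their number and put $\Sigma_0=N^{-1}\ln\mathcal N$. As in [6], each macrostate is counted once in

$$\Xi(y)=\sum_\theta e^{-yF_0(\theta)},\qquad G(y)=-\frac1y\ln\Xi(y).$$

The complexity $\Sigma(y)$ is the entropy per spin of the distribution $e^{-yF_0}/\Xi$.

Survey propagation assigns a probability law, called a survey, to each message. The survey-propagation equation of [6] requires each survey to be the reweighted law of the output of (1), with inputs drawn independently from their surveys. The weight is the normalizing sum of (1) raised to the power $y/\beta$.

A solution gives the following estimates, with expectations taken over independent messages drawn from the surveys:

- The estimate $G_0$ of $G$ replaces each term $f$ of (2) by $-y^{-1}\ln\mathbb E\,e^{-yf}$.
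- The estimate $\bar F$ of the mean free energy replaces each term by $\mathbb E[fe^{-yf}]/\mathbb E\,e^{-yf}$.
- The estimated complexity is $\Sigma_{\rm SP}=y(\bar F-G_0)/N$.

The difference $G-G_0$ is the quantity that [6] expresses as a loop correction.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For a bounded instance with $\beta\ge1$ and $\mathcal N\ge1$, every $y>0$, and every solution of the survey-propagation equation,*

$$\Bigl|\frac{G_0-G}{N}-\frac{\Sigma_0}{y}\Bigr|\le C_0,\qquad|\Sigma(y)-\Sigma_0|\le C_0y,\qquad|\Sigma_{\rm SP}|\le C_0y. \tag{12}$$

*In particular, take the instances of Theorem 1(b), with $n$ large, $\beta\ge Cn$ and $0<y\le2^{n-2Cn^{2/3}}$. Then*

$$\frac{y\,(G_0-G)}{N}\ge\tfrac12\,2^{\,n-Cn^{2/3}},\qquad\Sigma(y)-\Sigma_{\rm SP}\ge\tfrac12\,2^{\,n-Cn^{2/3}}.$$

*Proof.* The first line of (4) holds for arbitrary inputs, and each later line uses only the preceding one. Hence (4) also holds almost surely under the surveys of any solution. Every message entry then lies in $[2^{-n}e^{-30\beta n},1]$.

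It follows that each of the $15N/n^2$ terms of (2) is $O(n^2)$. Thus $G_0$, $\bar F$ and every $F_0(\theta)$ are $O(N)$. This gives $\ln\Xi=N\Sigma_0+O(yN)$. Also $N\Sigma(y)$ equals $\ln\Xi$ plus $y$ times the mean of $F_0$. These facts prove (12), and Theorem 1(b) gives the last assertion. ∎

By Theorem 1(a) and (12), neither error can exceed $32\cdot2^n/n^2+2C_0y$ on a bounded instance with $\beta\ge1$. The worst-case exponent is therefore sharp in this range of $y$.

The range includes $y=\beta=Cn$. If the macrostates divided the Boltzmann measure among themselves, $\Xi(\beta)$ would approximate the partition function $Z$. Here $\ln Z=O(nN)$, whereas $\ln\Xi(\beta)\ge2^{n-O(n^{2/3})}N$. Discarding the unstable fixed points does not remove the discrepancy.

## 5 The Two-Dimensional Edwards–Anderson Model with Gaussian Disorder

The number $\mathcal N_{\rm st}$ is lower semicontinuous in the couplings and fields, by the implicit function theorem. Its disorder average is therefore well defined.

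**Theorem 3.** *Let all $J_{ij}$ and $h_i$ be independent standard Gaussian variables. There is an absolute constant $C'$ such that, for every $\beta>0$, $n\ge n_0(\beta)$ and $L\ge2^{C'n^{2/3}}$,*
$$2^{\,n-C'n^{2/3}}\ \le\ \frac1N\ln\mathbb E\,\mathcal N_{\rm st}\ \le\ \frac{32\cdot2^n}{n^2}.$$

*Proof.* The upper bound is Theorem 1(a). For the lower bound we show that the fixed points of Section 3 persist in a neighborhood whose radius does not depend on $L$.

The map $B$ depends on the instance only through $\Theta=(\beta J,\beta h)\in\mathbb R^{3N}$, which we measure in the maximum norm. Let $\Theta^*$ describe the instance of Section 3 at $\beta^*=15\Lambda n$. For this instance Lemma 5 gives $R=2^{O(\ell)}$.

Each component of $B$ is the logarithm of a sum of exponentials of linear functions of $(\theta,\Theta)$. Its first and second derivatives along unit directions are conditional means and covariances of sums of $O(n^2)$ bounded terms. So the map $(\theta,\Theta)\mapsto(B(\theta,\Theta),\Theta)$ has first and second derivatives bounded everywhere by some $Q$ with $2\le Q=O(n^4)$. By the chain rule, those of its $R$th iterate are bounded by
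$$W=Q^{3R}=\exp\bigl(2^{O(\ell)}\bigr).$$

Put $\rho=1/(4W)$ and $\varepsilon=1/(8W^3)$. Suppose $\|\Theta-\Theta^*\|_\infty\le\varepsilon$, and let $\theta^*$ be one of the constructed fixed points. On the ball of radius $\rho$ about $\theta^*$, the derivative of $B^R$ has norm at most $1/4+W\rho=1/2$. The center moves by at most $W\varepsilon\le\rho/2$. Hence $B^R$ has a unique fixed point $\theta$ in this ball, and $\|\theta-\theta^*\|\le2W\varepsilon$.

The point $B(\theta)$ is also fixed by $B^R$, and it lies within $2QW\varepsilon\le\rho$ of $\theta^*$. Thus $B(\theta)=\theta$, and $\theta$ is stable. The balls about different $\theta^*$ are disjoint, so the whole count of Section 3 survives.

Each coordinate of $\Theta$ lies within $\varepsilon$ of its target with probability at least
$$\frac{2\varepsilon}{\beta\sqrt{2\pi}}\exp\Bigl(-\frac{(\beta^*+1)^2}{2\beta^2}\Bigr).$$
For $n\ge n_0(\beta)$ this is at least $\exp(-2^{O(\ell)})$. There are $3N$ independent coordinates, so
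$$\frac1N\ln\mathbb E\,\mathcal N_{\rm st}\ge2^{\,n-O(n^{2/3})}-2^{O(n^{2/3})}.$$
This proves the lower bound. ∎

## 6 Conclusion and outlook

For square-lattice Ising models with fields, the largest complexity of stable rgBP fixed points with $n\times n$ regions is $2^{(1+o(1))n}$ per spin. Larger regions therefore cannot by themselves make the macrostate theory of [6] reliable for all instances. A general theory that counts macrostates by fixed points needs a selection rule stronger than stability.

Several questions remain open. Our bounded instances need temperature $O(1/n)$, and we do not know whether the same exponent is possible at a fixed temperature. The lower bound of Theorem 3 comes from rare samples, so it does not determine the quenched complexity. We have not shown that the constructed fixed points have the lowest free energy. The construction also uses fields and couplings of both signs, which leaves the zero-field and ferromagnetic cases undecided.

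## Appendix A: Derivation of the lattice drawings

We prove Lemma 3. Besides sources, we use four single-site elements. Here $b$ is the new bit and $b'$ is an earlier neighbor.

| Element | Penalty |
|---|---|
| zero | $b$ |
| copy | $(b-b')^2$ |
| negation | $(b+b'-1)^2$ |
| test | $(b-b')^2+b$ |

Unused sites are zero elements. A register is a wire of copy elements running from left to right.

The two-register instructions use the following $3\times3$ element:
$$\begin{matrix}a&a&a\\ b&d&c\\ b&b&c\end{matrix}$$
Its top-left and bottom-left sites copy the incoming wires. The outgoing wires leave from the top-right and bottom-right sites. Sites with the same letter are connected, and each bond between them has penalty $13$ when its ends disagree.

Any two different letters share a lattice bond. We can therefore place on sites and bonds the terms of
$$a+b+c+4d+2ab-2ac-2bc-4ad-4bd+4cd.$$
The negative coefficients sum to $-12$. If two sites with the same letter disagree, the total penalty is thus at least one. Otherwise the displayed expression equals $(a+b-c-2d)^2$, which vanishes exactly when $c=a\oplus b$ and $d=ab$. Exchanging $c$ and $d$ in the polynomial gives $c=ab$ instead. Turning the element upside down writes the result in the upper register.

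Since $2w\le n-1$, at least one row of the strip is empty. Within one column a wire can step into an adjacent empty row. Any order-preserving placement of the wires can thus be reached from any other in $O(n^2)$ columns. In particular, we can open a gap between two consecutive wires and apply the element above.

Three XOR operations exchange two consecutive registers. An instruction on arbitrary registers hence takes $O(n^3)$ columns. The strip can be lengthened by copying. This proves (a).

For (b), clear $3\ell$ spare registers for the result and use one more as a flag. Go through all input patterns. For each pattern, compute its indicator in the flag by negations and AND operations, leaving the input unchanged. If the pattern is outside the domain, test the flag. Otherwise XOR the flag into the result registers that should equal one. Finally, copy the result to its destination. Each pattern costs $O(\ell)$ instructions. ∎

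## Appendix B: Derivation of the fixed points at positive temperature

We prove Lemma 4. Put $\eta=D^{-16}$.

**Excited configurations.** A cell has at most $2^n$ elements. It has at most $3w+\ell\le2n$ sources when its input bits are counted as sources. Summing over the elements in reverse order gives
$$\sum e^{-nE}\le2^{2n}(1+2^9e^{-n})^{2^n}\le2^{2n+1}.$$
Let $A_j^0$ be the part of $A_j$ that comes from $E=0$. Since $E$ is a nonnegative integer, (9) implies

$$\sum_{s,s',\tau}|A_j-A_j^0|\le2^{2n+1}e^{-(\tilde\beta-n)}\le\eta. \tag{13}$$

The off-diagonal row sums of $K$ equal $(1+e^{-\tilde\beta})^n-1$, which is also at most $\eta$.

**Transfer matrices.** Define $M_i^0$ from $A_i^0$, and measure these matrices by their largest absolute row sum. By (10), a pair $(s,\tau)$ allows at most one $s'$. Also, a given $s$ allows at most one $\tau$ on the graph of $\varphi$. Together with (13), this gives
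$$\|M_i^0(\chi)\|\le1,\qquad\|M_i^0(\delta)\|\le\|\delta\|_1,\qquad\|M_i(u_i)-M_i^0(u_i)\|\le\eta\|u_i\|_\infty .$$

Let $U(\rho)$ be the complex ball $\max_i\|u_i-\chi\|_2\le\rho$, and put $\rho_0=D^{-5}$. On $U(\rho_0)$ each matrix in (11), ideal or not, has norm at most $1+D^{-4}$. Since $k\le D$, every product of at most $k$ of them has norm at most two.

Replace the factors one at a time and use $|\mathbf 1^{\mathsf T}M\mathbf 1|\le D\|M\|$. We obtain
$$\|P_j^0(u)-q^2\chi\|_\infty\le2Dk\sqrt D\,\rho_0\le D^{-2},$$
$$\|P_j(u)-P_j^0(u)\|_\infty\le4Dk\eta+2D\eta\le6D^2\eta.$$
The normalizing averages therefore differ from $q^2$ by at most $2D^{-2}$. Hence $\Phi_j$ and $\Phi_j^0$ are holomorphic on $U(\rho_0)$, and there

$$\|\Phi_j^0-\chi\|_2\le1,\qquad\|\Phi_j-\Phi_j^0\|_2\le D^3\eta=D^{-13}. \tag{14}$$

**Contraction.** Put $\rho_1=D^{-12}$. Apply Cauchy's estimates to the first derivative of $\Phi_j-\Phi_j^0$ and to the second derivative of $\Phi_j^0$. For $u\in U(\rho_1)$ they give
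$$\|\partial_i\Phi_j(u)-\partial_i\Phi_j^0(\boldsymbol\chi)\|\le\frac{2D^{-13}}{\rho_0}+\frac{16\rho_1}{\rho_0^2}\le\frac1{4k}.$$
By Lemma 2, $\sum_i\|\partial_i\Phi_j(u)\|\le1/2$ throughout $U(\rho_1)$.

By (14), the map $\Phi=(\Phi_1,\dots,\Phi_k)$ moves $\boldsymbol\chi$ by at most $D^{-13}\le\rho_1/2$. It is therefore a contraction of the closed convex set of real nonnegative points of $U(\rho_1)$ into itself. Its fixed point is positive because $K$ is positive. ∎

## Appendix C: Stability analysis of the parallel iteration

We prove Lemma 5. Draw an arrow from a message $e'$ to a message $e$ if $e'$ enters the update of $e$. Omit the arrows through dead stripes, whose derivatives vanish.

In logarithmic coordinates, the derivative along an arrow is a conditional expectation. Its norm is therefore at most one. Each message has at most three incoming arrows, so $\|\mathcal J\|\le3$.

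Directed paths are non-backtracking walks in $R_n$, and each comb is a tree. A path with no port in its interior hence has length at most $d_0=2^{6\ell}$. Between two ports there is at most one such path. It runs from port $i$ of one comb to port $j\ne i$ of the facing comb. By the chain rule, the product of the derivatives along it is $\partial_i\Phi_j(u^\varphi)$.

A perturbation $\delta$ of a port $u$ can also be measured in the chart $\langle u\rangle=1$ of Lemma 4. Its norm there is
$$|\delta|_*=\bigl\|u\cdot(\delta-\langle u\delta\rangle)\bigr\|_2,$$
where products are taken entrywise. By (4), the entries of $u$ lie in $[\tfrac12e^{-10\beta n},2]$. So $|\delta|_*$ and $\operatorname{osc}\delta$ differ by a factor of at most $\Gamma=e^{12\beta n}$.

Let $\delta(t)=\mathcal J^t\delta(0)$ with $\|\delta(0)\|\le1$. Let $X(t)$ be the maximum of $|\delta_e(t)|_*$ over all ports $e$. For $t\le d_0$ we have $X(t)\le\Gamma3^{d_0}$.

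For $t>d_0$, follow arrows backward from a port until they reach another port or a message with no incoming arrow. Messages of the latter kind contribute zero. Lemma 4 then gives
$$X(t)\le\tfrac12\max_{1\le i\le d_0}X(t-i).$$
By induction, $X(t)\le\Gamma3^{d_0}2^{1-t/d_0}$ for all $t$.

The same backward expansion, started from an arbitrary message, has at most $3^{d_0}$ terms. For $t>d_0$ it yields
$$\|\delta(t)\|\le\Gamma^2\,9^{d_0}\,2^{\,2-t/d_0}.$$
This is at most $1/4$ at some time $t=R=O\bigl(d_0(d_0+\beta n)\bigr)\le\beta\,2^{O(\ell)}$. ∎
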